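\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}

\title{Optimal Distance Guarantees for\\ Proportionally Representative Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportionally representative fairness (PRF) requires that a cohesive group deserving $\ell$ centers has $\ell$ centers near its members. Aziz, Lee, Morota Chu, and Vollen showed that PRF can always be met together with a $(1+\sqrt2)$-approximation of proportional fairness (PF), and asked for stronger axioms that can be guaranteed. We prove three results with optimal distance factors. First, in the discrete setting, every PRF outcome may have a PF factor arbitrarily close to $1+\sqrt2$. This holds even when the candidates are the agents, where factor $2$ is attainable without PRF. Second, $1+\sqrt2$ is the exact distance factor at which a \emph{single member} of every cohesive group can be guaranteed $\max\{1,\Omega(\ell)\}$ centers. A polynomial-time algorithm attains it, and below it even two centers cannot be guaranteed. Third, in the unconstrained setting no loss in distance is needed: some PRF outcome gives a member of every such group $\ell-O(\sqrt{\ell}\log\ell)$ centers within the diameter of the group.
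\end{abstract}

\section{Introduction}

When the points of a clustering problem are people, the selected centers act as their representatives. A group that makes up a tenth of the population can reasonably expect a tenth of the centers, and a tightly knit group can expect these centers to be close. How close can they be guaranteed to be?

An instance consists of a metric space $(\X,d)$, a multiset $N\subseteq\X$ of $n$ agents, a multiset $M$ of candidate centers, and a positive integer $k\le n$. In the \emph{discrete} setting, $M$ is finite, $|M|\ge k$, and an outcome $X$ consists of $k$ of the candidates. In the \emph{unconstrained} setting, an outcome is any multiset of $k$ points of $\X$. We write $d(i,X)=\min_{c\in X}d(i,c)$.

Aziz, Lee, Morota Chu, and Vollen~\cite{ALMV} introduced PRF for both settings and designed the Spatial Expanding Approval Rule (SEAR) to achieve it. In the discrete setting, PRF implies a $(1+\sqrt2)$-approximation of the PF axiom of Chen et al.~\cite{CFLM}. Their work leaves two questions. The first is whether some other PRF rule approximates PF better. This became pressing when Cookson, Deltl, and Oh~\cite{CDO2} showed that factor $2$ is attainable whenever $N\subseteq M$. The second is which stronger versions of PRF can be guaranteed. PRF lets the $\ell$ centers of a group be scattered, so that no member is near more than one. The strengthenings PRF-II and PRF-III of~\cite{ALMV} rule this out, but they cannot always be satisfied. We therefore ask: \emph{what are the best distance factors at which these guarantees can be achieved?}

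\paragraph{Contributions}
In the unconstrained setting, we show that PRF is compatible with an asymptotically exact form of PRF-II (Theorem~\ref{thm:unc}). There is no loss in distance, and the loss in the number of centers is independent of $n$, $k$, and the metric.

In the discrete setting, we determine the entire trade-off between small and large groups (Theorem~\ref{thm:disc}). Suppose that groups deserving one center must be served within a factor $\lambda\ge1$. Then a member of each large group can be given linearly many centers within a factor $\beta$ if and only if $\beta\ge2+1/\lambda$. The two factors meet at $1+\sqrt2$.

Finally, we prove that the PF guarantee of SEAR in the discrete setting is optimal among all PRF rules, whatever their running time, and even if $M=N$ (Theorem~\ref{thm:price}). In particular, the optimal PF factor of~\cite{CDO2} is incompatible with discrete PRF. It stays incompatible if the distances in PRF are relaxed by any factor below $5/4$. Table~\ref{tab} summarizes the results.

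We do not determine the optimal PF factor when PRF is not required. It remains between $2.1508$~\cite{CDO1} and $1+\sqrt2$~\cite{CFLM}.

\begin{table}[t]
\centering
\begin{tabular}{@{}llcc@{}}
\toprule
Setting & Guarantee & Optimal factor & Result\\
\midrule
Unconstrained & PRF, and PRF-II with $\ell-O(\sqrt\ell\log\ell)$ centers & $1$ & Theorem~\ref{thm:unc}\\
Discrete & PRF-II with $\max\{1,\Omega(\ell)\}$ centers & $1+\sqrt2$ & Corollary~\ref{cor}\\
Discrete & PRF-II for $\ell\le2$ & $1+\sqrt2$ & Proposition~\ref{prop:two}\\
Discrete & PF, subject to PRF & $1+\sqrt2$ & Theorem~\ref{thm:price}\\
Discrete & PRF-II, subject to PRF & $3$ & Proposition~\ref{prop:three}\\
Discrete & PRF-III & $3$ & Proposition~\ref{prop:three}\\
\bottomrule
\end{tabular}
\caption{Optimal distance factors. Each is attained on every instance, and no smaller factor is. The discrete guarantees are attained in polynomial time.}
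\label{tab}
\end{table}

\section{Related Work}

\subsection{Fair clustering}
Chen et al.~\cite{CFLM} defined PF, proved that Greedy Capture achieves factor $1+\sqrt2$, and gave a lower bound of $2$. Micha and Shah~\cite{MS} studied the unconstrained setting. Cookson, Deltl, and Oh raised the lower bound to $2.1508$~\cite{CDO1} and proved that the optimal factor is $2$ when $N\subseteq M$~\cite{CDO2}. The tight example for Greedy Capture in~\cite{CFLM} concerns the outcome of one algorithm, whereas our lower bound applies to every PRF outcome. It combines the distances of that example with the cyclic three-agent pattern, and the use of distant copies, from the lower bounds in~\cite{CFLM,CDO1}.

Kellerhals and Peters~\cite{KP} showed that PRF implies approximations of several other fairness notions. Ebadian and Micha~\cite{EM} and Kalayc{\i}, Kempe, and Kher~\cite{KKK} study core notions in which an agent cares about several centers. Our construction for the unconstrained setting picks one representative from each greedily formed block, as does the Fair Greedy Capture algorithm of~\cite{EM}. We coordinate these picks using the iterative rounding method of Beck and Fiala~\cite{BF}.

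\subsection{Comparison with multi-winner voting}
Fix a radius $y$ and let each agent approve the candidates within distance $y$. Discrete PRF is proportional justified representation in all of these elections at once~\cite{KP}. In the same way, PRF-II is extended justified representation (EJR)~\cite{ABC} in all of them. EJR can be achieved for any one radius, so the difficulty lies in serving all radii with one budget. For a single radius we use a weighted form of the Greedy Justified Candidate Rule of Brill and Peters~\cite{BP}.

\section{Towards Stronger Proportional Representation}

We give each agent weight $k/n$ and write $w(S)=|S|k/n$. Throughout, $\ell$ is a positive integer and centers are counted with multiplicity. All of our guarantees are preserved when centers are added, so it suffices to select at most $k$.

\begin{definition}[$\rho$-PF~\cite{CFLM}]
An outcome $X$ satisfies $\rho$-PF if, for every $S\subseteq N$ with $w(S)\ge1$ and every $c\in M$, some $i\in S$ has $d(i,X)\le\rho\,d(i,c)$.
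\end{definition}

As in~\cite{ALMV}, cohesiveness is measured differently in the two settings.

\begin{definition}[Cohesive groups]
A set $S\subseteq N$ with $w(S)\ge\ell$ is \emph{$(\ell,y)$-cohesive} in the unconstrained setting if its diameter is at most $y$. It is $(\ell,y)$-cohesive in the discrete setting if at least $\ell$ candidates are within distance $y$ of all of its members.
\end{definition}

\begin{definition}[PRF and its strengthenings]
Let $\beta>0$ and let $f$ be a function with $f(\ell)\le\ell$. Each of the following axioms imposes its condition on every $(\ell,y)$-cohesive group $S$.
\begin{itemize}
\item $\beta$-PRF: at least $\ell$ centers are each within distance $\beta y$ of some member of $S$.
\item $(\beta,f)$-PRF-II: some member of $S$ has at least $f(\ell)$ centers within distance $\beta y$.
\item $\beta$-PRF-III: at least $\ell$ centers are within distance $\beta y$ of all members of $S$.
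\end{itemize}
We write $\beta$-PRF-II when $f(\ell)=\ell$, and we omit $\beta$ when it is $1$.
\end{definition}

With $\beta=1$, these are the PRF axioms of~\cite{ALMV} and, in the discrete setting, their two strengthenings. Following~\cite{KP}, we call the restriction of $\lambda$-PRF to $\ell=1$ the axiom \emph{$\lambda$-mJR}. The next example shows that protecting small groups can scatter the centers of a large one.

\begin{example}\label{ex:star}
Fix an integer $L\ge2$, a factor $\lambda\ge1$, and $0<p<1/\lambda$. Take a star with $2L$ rays. Ray $j$ has an agent $a_j$ at distance $1$ from the hub and an agent $b_j$ at distance $1+p$ from the hub. There are $L$ candidates at the hub and one at each $b_j$. Let $k=2L$, so each agent has weight $1/2$.

The pair $\{a_j,b_j\}$ is $(1,p)$-cohesive. As $\lambda p<1$, the only candidate within distance $\lambda p$ of either member is the one at $b_j$. Thus $\lambda$-mJR forces $X=\{b_1,\dots,b_{2L}\}$. The group $\{a_1,\dots,a_{2L}\}$ is $(L,1)$-cohesive, yet each of its members has just one center at distance less than $2+p$.
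\end{example}

\section{Fairness for the Unconstrained Setting}

In the unconstrained setting, the center of a small group can be placed at any of its members. We use this freedom to serve all larger groups at once. The following is the main result of the section.

\begin{theorem}\label{thm:unc}
There is a function $f(\ell)=\ell-O(\sqrt\ell\log\ell)$ such that every unconstrained instance has an outcome, consisting of agent locations, that satisfies both PRF and $(1,f)$-PRF-II.
\end{theorem}

We first divide the weight of the agents into $k$ \emph{blocks}. For $b=1,\dots,k$, choose a set $T_b$ of minimum diameter among the sets of agents whose remaining weight is at least $1$, and remove one unit of weight from its members. Let $z_{bi}$ be the amount removed from agent $i$. Then $\sum_i z_{bi}=1$ and $\sum_b z_{bi}=k/n$. A \emph{transversal} chooses one agent from each $T_b$ and places a center at that agent. An agent may be chosen more than once. The proof of Theorem~\ref{thm:unc} rests on two lemmas.

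\begin{lemma}\label{lem:trans}
Every transversal satisfies PRF.
\end{lemma}
\begin{proof}
Let $S$ be $(\ell,y)$-cohesive. Each block formed while $S$ has remaining weight at least $1$ has diameter at most $y$. These blocks bring the remaining weight of $S$ below $1$, so they remove more than $\ell-1$ from it. Hence at least $\ell$ of them contain a member of $S$. The center of such a block is within distance $y$ of that member.
\end{proof}

\begin{lemma}\label{lem:round}
Let $e_1,e_2,\dots$ be positive numbers with $\sum_h1/e_h<1$. For each $h$, let $\mathcal G_h$ be a family of pairwise disjoint sets of agents. Then some transversal chooses a member of $G$ at least $w(G)-e_h$ times, for every $h$ and every $G\in\mathcal G_h$.
\end{lemma}
\begin{proof}
We turn $z$ into a $0/1$ matrix by repeatedly changing its fractional entries. Entries equal to $0$ or $1$ are never changed. Call $G\in\mathcal G_h$ \emph{active} if fewer than $w(G)-e_h$ of the entries $z_{bi}$ with $i\in G$ equal $1$. An inactive set stays inactive. We maintain $z\ge0$ and
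\begin{equation}\label{eq:inv}
\sum_i z_{bi}=1\quad\text{for every block }b,\qquad
\sum_{b}\sum_{i\in G}z_{bi}=w(G)\quad\text{for every active }G.
\end{equation}
These conditions hold initially.

Suppose that $B\ge1$ blocks have a fractional entry. In each of them, the fractional entries sum to $1$. So there are at least $2B$ fractional entries, and their total value is $B$. By~\eqref{eq:inv}, the fractional entries of an active $G\in\mathcal G_h$ sum to more than $e_h$. Disjointness implies that $\mathcal G_h$ has at most $B/e_h$ active sets, so there are fewer than $B$ active sets in all.

Thus fewer than $2B$ of the equations in~\eqref{eq:inv} involve fractional entries. Some nonzero change of these entries therefore preserves all the equations. We move in this direction until an entry reaches $0$ or $1$, and repeat.

At the end, $z$ describes a transversal. No set is active, because an active $G$ would have exactly $w(G)$ entries equal to $1$.
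\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
Put $e_h=(h+2)\log_2^2(h+2)$ and $t_h=e_1+\dots+e_h$. Then
\[
\sum_{h\ge1}\frac1{e_h}\le\int_2^\infty\frac{dx}{x\log_2^2x}=\ln2<1.
\]
Build each $\mathcal G_h$ separately, starting from all agents with their original weights. While the agents not yet used in $\mathcal G_h$ have weight at least $t_h$, add a minimum-diameter set of such agents of weight at least $t_h$. Let $X$ be the transversal given by Lemma~\ref{lem:round}. It satisfies PRF by Lemma~\ref{lem:trans}.

Let $S$ be $(\ell,y)$-cohesive. If $\ell<t_1$, set $f(\ell)=1$, which PRF guarantees. Otherwise, choose $h$ with $t_h\le\ell<t_{h+1}$. Some set in $\mathcal G_h$ meets $S$, since otherwise the construction would not have stopped. The first such set $G$ has diameter at most $y$, because $S$ was still available when $G$ was chosen. An agent in $S\cap G$ is therefore within distance $y$ of all centers chosen from $G$. Their number is at least
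\[
t_h-e_h\ \ge\ \ell-e_{h+1}-e_h\ =:\ f(\ell).
\]
Since $t_h=\Theta(h^2\log^2(h+2))$, we have $e_h+e_{h+1}=O(\sqrt\ell\log\ell)$.
\end{proof}

The distance factor cannot be reduced. Take $n=k$ agents at pairwise distance $1$. Each agent alone is $(1,0)$-cohesive and must receive a center at its location. The whole population is $(k,1)$-cohesive, but each agent has only one center at distance less than $1$. Note that Theorem~\ref{thm:unc} is an existence result, since we do not claim that the minimum-diameter sets can be found efficiently.

\section{Fairness for the Discrete Setting}

We now show that Example~\ref{ex:star} identifies the correct distance factor for every $\lambda$.

\begin{theorem}\label{thm:disc}
Fix $\lambda\ge1$ and an integer $m\ge2$. Let
\[
\beta=2+\frac1\lambda,\qquad s=1+\lceil\log_\beta\lambda\rceil,\qquad \gamma=\frac{m-1}{sm}.
\]
Algorithm~1 runs in polynomial time and returns an outcome that satisfies $\lambda$-mJR and $(\beta,f)$-PRF-II with $f(\ell)=\lfloor\gamma(\ell-m)\rfloor$.

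Conversely, if $\beta'<\beta$ and $g(L)\ge2$ for some $L$, then some instance has no outcome satisfying both $\lambda$-mJR and $(\beta',g)$-PRF-II.
\end{theorem}

The algorithm is based on the following observation. If $S$ is $(\ell,y)$-cohesive, then its diameter is at most $2y$. Hence
\begin{equation}\label{eq:see}
\text{a center within }y/\lambda\text{ of one member of }S\text{ is within }\beta y\text{ of every member of }S.
\end{equation}
Weight spent at short range therefore does no harm to $S$. The danger is weight spent at distances between $y/\lambda$ and $y$.

Like SEAR, our algorithm expands balls and lets agents pay for centers. However, a group of weight $m$ is allowed to act earlier, by a factor $\lambda$. It buys a single center, which settles the $\lambda$-mJR claim of every later group containing one of its payers. The other $m-1$ units are saved. The savings are spread over $s$ accounts, which are used in rotation as the radius grows. As a result, all earlier spending from the current account was at short range.

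Let $D=\{d(i,c):i\in N,\ c\in M\}$ and $N(c,y)=\{i\in N:d(i,c)\le y\}$. We split $D$ into \emph{bands}. Let $r_1=\min D$, let band $j$ be $D\cap[r_j,\beta r_j]$, and let $r_{j+1}$ be the smallest element of $D$ above $\beta r_j$. Write $R_j$ for the largest element of band $j$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Expanding approvals with savings}

\smallskip
\textbf{Phase 1.} Each agent starts with weight $k/n$ and $s$ empty accounts. For each $y\in D$, schedule a \emph{local step} at time $y$ and a \emph{pooling step} at time $y/\lambda$. Perform the steps in order of time, breaking ties arbitrarily.
\begin{itemize}
\item \emph{Local step for $y$.} While $N(c,y)$ has remaining weight at least $1$ for some unselected $c$, select $c$ and remove weight $1$ from $N(c,y)$.
\item \emph{Pooling step for $y$.} While $N(c,y)$ has remaining weight at least $m$ for some unselected $c$, select $c$ and remove weight $m$ from $N(c,y)$. An agent who loses weight $\delta$ receives $\gamma\delta$ in each account.
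\end{itemize}

\textbf{Phase 2.} Process the bands in increasing order. For band $j$, use account $j\bmod s$, and let $b_i$ be the balance of agent $i$ in this account at the start of the band. The values $b_i$ stay fixed during the band. Write $b(T)=\sum_{i\in T}b_i$. Let $u_i$ be the current number of centers that were selected in band $j$ and lie within distance $R_j$ of $i$. For $t=k,k-1,\dots,1$:
\begin{itemize}
\item While some unselected $c$ has $b(T)\ge t$, where $T=\{i\in N(c,R_j):u_i<t\}$, select $c$ and charge $b_i/b(T)$ to each $i\in T$.
\end{itemize}
Return the selected centers, completed arbitrarily to $k$ centers.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:size}
No account is overdrawn, and the two phases select at most $k$ centers.
\end{lemma}
\begin{proof}
Fix a band and an agent $i$ who is charged in it. Suppose that the last charge occurs in round $t$. Every charge increases $u_i$, and $u_i<t$ before the last one, so there are at most $t$ charges. Each occurs in a round $t'\ge t$ and is at most $b_i/t'\le b_i/t$. Their total is at most $b_i$.

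Now consider the sum of all remaining weights and all balances. It starts at $k$ and stays nonnegative. A selection in a local step or in Phase~2 reduces it by $1$. A selection in a pooling step reduces it by $m-s\gamma m=1$.
\end{proof}

\begin{lemma}\label{lem:band}
Let $S\subseteq N(c,R_j)$ for a candidate $c$ that is unselected at the end of band $j$. Then some $i\in S$ has $u_i\ge\lfloor b(S)\rfloor$ at the end of the band.
\end{lemma}
\begin{proof}
Let $t=\lfloor b(S)\rfloor\le k$, and assume $t\ge1$. If the claim fails, then every $i\in S$ has $u_i<t$ at the end of round $t$. The set $T$ for $c$ then contains $S$, so $b(T)\ge t$ and the round could not have ended.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
\underline{Output size and running time.}
The output size follows from Lemma~\ref{lem:size}. There are at most $2n|M|$ steps, at most $n|M|$ bands with $k$ rounds each, and at most $k$ selections. Each search for a candidate takes $O(n|M|)$ arithmetic operations.

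For the two guarantees, let $S$ be $(\ell,y)$-cohesive and fix $\ell$ candidates within distance $y$ of all its members. By decreasing $y$, we may assume $y\in D$. If all $\ell$ candidates are selected, both guarantees hold for $S$. So assume that one of them, $c$, is never selected.

\underline{$\lambda$-mJR.}
After the local step for $y$, the remaining weight of $S$ is less than $1$. So some member lost weight in a step performed at time at most $y$. The radius of that step is at most $\lambda y$, and the member is within that distance of the center it paid for.

\underline{PRF-II.}
Consider the moment just after the pooling step for $y$, at time $y/\lambda$. Let $A$ and $P$ be the weight that $S$ has lost so far in local steps and in pooling steps, respectively. The remaining weight of $S$ is less than $m$, so
\[
A+P>\ell-m.
\]
Let $j$ be the band containing $y$. Phase~1 puts at least $\gamma P$ in total into the accounts of $S$ with index $j\bmod s$. Let $E$ be the amount charged to these accounts before band $j$. At the start of band $j$ we then have $b(S)\ge\gamma P-E$. We identify three disjoint sets of centers.
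\begin{enumerate}
\item The local steps that removed the weight $A$ had radius at most $y/\lambda$. Each center costs $1$, so at least $A$ centers from local steps are within $y/\lambda$ of a member of $S$.
\item The amount $E$ was charged in bands $j'\le j-s$. For such a band,
\[
R_{j'}<r_{j-s+1}\le r_j/\beta^{s-1}\le y/\lambda.
\]
So at least $E$ centers from earlier bands are within $y/\lambda$ of a member of $S$.
\item By Lemma~\ref{lem:band}, some $i\in S$ has at least $\lfloor b(S)\rfloor$ centers from band $j$ within distance $R_j\le\beta y$.
\end{enumerate}
By~\eqref{eq:see}, this agent $i$ is also within distance $\beta y$ of the centers in the first two sets. Since $\gamma\le1$, the total number is at least
\[
A+E+\lfloor b(S)\rfloor\ >\ A+\gamma P-1\ >\ \gamma(\ell-m)-1.
\]
Being an integer, it is at least $\lfloor\gamma(\ell-m)\rfloor$.

\underline{Tightness.}
Use Example~\ref{ex:star} with $\max\{0,\beta'-2\}<p<1/\lambda$.
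\end{proof}

The equation $\lambda=2+1/\lambda$ has the solution $\lambda=1+\sqrt2$, for which $s=2$. This gives a single factor for all groups.

\begin{corollary}\label{cor}
For every integer $m\ge2$, an outcome satisfying $(1+\sqrt2,f)$-PRF-II with
\[
f(\ell)=\max\Bigl\{1,\Bigl\lfloor\frac{(m-1)(\ell-m)}{2m}\Bigr\rfloor\Bigr\}
\]
can be computed in polynomial time. If $\beta<1+\sqrt2$, $g(1)=1$, and $g(L)\ge2$ for some $L$, then an outcome satisfying $(\beta,g)$-PRF-II may not exist.
\end{corollary}

For large $m$ and $\ell$, the guarantee approaches $\ell/2$ centers. If only groups deserving one or two centers are protected, no centers need to be lost.

\begin{proposition}\label{prop:two}
An outcome satisfying the conditions of $(1+\sqrt2)$-PRF-II for $\ell\in\{1,2\}$ can be computed in polynomial time. No smaller factor can be guaranteed.
\end{proposition}
\begin{proof}
Set $\lambda=\beta=1+\sqrt2$ and run only Phase~1, with the following pooling step for $y$. While $N(c,y)\cap N(c',y)$ has remaining weight at least $2$ for two unselected candidates $c,c'$, select both and remove weight $2$ from this set. Each center costs $1$, so at most $k$ are selected. The case $\ell=1$ follows as in Theorem~\ref{thm:disc}.

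Let $S$ be $(2,y)$-cohesive with common candidates $c,c'$ and $y\in D$. If both are selected, we are done. Otherwise, $S$ has lost weight more than $1$ by the end of the local step for $y$. So there are two centers that are each within $\beta y$ of some member. It now suffices to find one center $x$ within $\beta y$ of all members. Indeed, one of the two centers differs from $x$, and its nearby member is close to both.

If $c$ or $c'$ is selected, it serves as $x$. If neither is, then some member of $S$ lost weight by the end of the pooling step for $y$. If this happened in a local step, its center serves as $x$ by~\eqref{eq:see}. If it happened in a pooling step, the member already has two centers within distance $y$.

The lower bound is in Corollary~\ref{cor}.
\end{proof}

\section{The Price of PRF}

We stay in the discrete setting and ask which guarantees are compatible with PRF itself. It is known that SEAR satisfies PRF and $(1+\sqrt2)$-PF~\cite{ALMV}. The case $\beta=1$ of the next theorem shows that this cannot be improved.

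\begin{theorem}\label{thm:price}
Let $1\le\beta<5/4$ and $\rho<(1+\sqrt{1+\beta})/\beta$. For every $k\ge5$, there is an instance with $M=N$ in which no outcome satisfies both $\beta$-mJR and $\rho$-PF. In particular, PRF is incompatible with $\rho$-PF for every $\rho<1+\sqrt2$, and $\beta$-PRF is incompatible with $2$-PF for every $\beta<5/4$.
\end{theorem}
\begin{proof}
The number $\alpha_\beta=(1+\sqrt{1+\beta})/\beta$ lies in $(2,1+\sqrt2]$ and solves $(2\alpha+1)/\alpha^2=\beta$. Choose $\alpha$ with $\max\{2,\rho\}<\alpha<\alpha_\beta$ and put $h=(2\alpha+1)/\alpha^2$. This expression decreases in $\alpha$, so $\beta<h<5/4$.

A \emph{gadget} consists of six points on a cycle, with the shortest-path metric and the following edge lengths:
\[
p_0\xrightarrow{\ 1\ }c_0\xrightarrow{\ 1\ }p_1\xrightarrow{\ 1/\alpha\ }c_1\xrightarrow{\ h\ }p_2\xrightarrow{\ h/\alpha\ }c_2\xrightarrow{\ h\ }p_0.
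\]
The edges are undirected. There are nine agents at each $p_j$ and one agent at each $c_j$. The instance has three gadgets and $k-5$ isolated points with $18$ agents each. Points in different parts are at distance $100$. Thus $n=18k$, and any $18$ agents have weight $1$.

Suppose that $X$ satisfies $\beta$-mJR. The agents at an isolated point are $(1,0)$-cohesive, so each isolated point has a center. At most five centers remain, so some gadget has at most one. In this gadget, let $S_j$ consist of the agents at $p_j$ and $p_{j+1}$, with indices modulo $3$. The candidate $c_j$ shows that $S_0$ is $(1,1)$-cohesive and that $S_1$ and $S_2$ are $(1,h)$-cohesive. In particular, the gadget has exactly one center $x$.

\underline{Four locations violate $\beta$-mJR.}
If $x\in\{p_2,c_2\}$, then every member of $S_0$ is at distance at least $h>\beta$ from $x$. If $x=p_0$, then the members of $S_1$ are at distances $2$ and $h+h/\alpha$ from $x$. If $x=p_1$, then the members of $S_2$ are at distances $2$ and $h+1/\alpha$ from $x$. These distances all exceed $\beta h$, since
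\[
\beta h<25/16<2\qquad\text{and}\qquad(\beta-1)h<5/16<1/\alpha.
\]

\underline{The other two locations violate $\rho$-PF.}
If $x=c_0$, consider $S_1$ and the candidate $c_1$. We have $d(p_1,c_0)=1=\alpha\,d(p_1,c_1)$. Since $h>1$,
\[
d(p_2,c_0)=\min\{h+1/\alpha+1,\ h/\alpha+h+1\}=h+1+1/\alpha\ \ge\ \alpha h=\alpha\,d(p_2,c_1).
\]
The inequality is equivalent to $(\alpha-1)(2\alpha+1)\le\alpha(\alpha+1)$, that is, to $\alpha^2-2\alpha-1\le0$. This holds because $2<\alpha<1+\sqrt2$.

If $x=c_1$, consider $S_2$ and the candidate $c_2$. We have $d(p_2,c_1)=h=\alpha\,d(p_2,c_2)$ and
\[
d(p_0,c_1)=\min\{2+1/\alpha,\ 2h+h/\alpha\}=2+1/\alpha=\alpha h=\alpha\,d(p_0,c_2).
\]
In both cases, every member of a group of weight $1$ improves by a factor of at least $\alpha>\rho$.
\end{proof}

SEAR is also optimal among PRF rules for the two strengthenings.

\begin{proposition}\label{prop:three}
PRF implies $3$-PRF-III, and hence $3$-PRF-II. For every $\beta<3$, there is an instance in which no outcome satisfies both PRF and $\beta$-PRF-II, and an instance in which no outcome satisfies $\beta$-PRF-III.
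\end{proposition}
\begin{proof}
The implication is~\eqref{eq:see} with $\lambda=1$. The first instance is Example~\ref{ex:star} with $\lambda=1$ and $p>\beta-2$.

For the second instance, take two distant cycles with six unit-length edges each. Place agents and candidates alternately at their vertices, and let $k=3$. One cycle has at most one center, so it has an agent at distance at least $3$ from every center. This agent and any other agent of its cycle form a $(1,1)$-cohesive group, for which $\beta$-PRF-III fails.
\end{proof}

\section{Discussion}

We determined the optimal distance factors for several guarantees built on PRF. In the discrete setting, SEAR cannot be improved on PF, PRF-II, or PRF-III without giving up PRF. Relaxing the guarantee for the smallest groups by a factor $\lambda$ lowers the factor for large groups from $3$ to exactly $2+1/\lambda$, if a constant fraction of their centers is enough. In the unconstrained setting, large groups can have almost all of their centers near one member at no cost in distance.

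We have not shown that the losses in the number of centers are necessary. It is open whether $(1+\sqrt2)$-PRF-II can be satisfied with all $\ell$ centers in the discrete setting, and whether the error term in Theorem~\ref{thm:unc} can be removed. A polynomial-time version of Theorem~\ref{thm:unc} is also open. Finally, Theorem~\ref{thm:price} shows that any rule that improves on the factor $1+\sqrt2$ for PF must sometimes violate mJR. Whether such a rule exists for arbitrary candidate sets remains the main open problem.

\end{document}
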